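# Minimax Rates for Cost-optimal Sequential Testing via Projected Q-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When a diagnostic testing policy is learned backward from retrospective records, errors made at later stages pass to earlier ones. In the oracle inequality of Zhou et al. (2026), the first-stage contrast inherits the full second-stage error, and the regret bound is linear in both errors. We determine how much of this propagation is unavoidable when the contrasts are Hölder smooth and satisfy margin conditions. For any fixed number of tests, we construct an estimator whose inherited error consists of a selection bias at the nearest-neighbor scale and a sparse term caused by wrong later decisions. A nonlinear projection exploits this sparsity and gives an exponent that depends on the smoothness of both stages. No consistent model of test acquisition is required. We also obtain a regret bound in which each stage benefits from its own margin exponent. For two tests, lower bounds match both results up to subpolynomial factors over explicit parameter ranges. They show that the minimax regret can be polynomially larger than the single-stage rate at either stage.

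## 1 Introduction

A diagnostic work-up is a sequence of purchases of information. In prostate cancer screening, for instance, a baseline risk score may be followed by a blood assay, a urine assay, both, or neither. Whether a test is worth its cost depends on the earlier results and on what would be done next. Hospital records make these comparisons difficult, because they contain only the tests that clinicians chose to order.

Cai et al. (2025) studied this problem with complete data, using ideas from dynamic treatment regimes (Murphy, 2003). Zhou et al. (2026) treated two tests that are sequentially missing at random, through a doubly robust procedure called COST-Q. Their Theorem 2 bounds the error of the first-stage contrast by an oracle risk, a product of nuisance errors, and the entire error of the second-stage contrast. Their Theorem 3 bounds the regret by the sum of the stage-wise errors.

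To see what this costs, let the first-stage contrast be $\gamma$-smooth in $p_0$ variables and the second-stage contrast be $\beta$-smooth in $D>p_0$ variables. Both bounds are then at best of order $r_0+r_1$, where

$$r_0=n^{-\gamma/(2\gamma+p_0)},\qquad r_1=n^{-\beta/(2\beta+D)}$$

are the classical regression rates (Stone, 1982). The first decision thus pays for variables that it does not use.

Several tools for reducing such errors are known. Sequentially doubly robust pseudo-outcomes correct every later stage (Luedtke and van der Laan, 2016a; Luedtke et al., 2017). Under a margin condition, estimating a decision rule has a higher-order cost (Audibert and Tsybakov, 2007; Luedtke and van der Laan, 2016b), and Hu et al. (2021) obtain fast multistage regret rates under a single margin exponent. With second-stage margin exponent $\kappa$ and propensity error $r_\pi$, the usual $L_2$ combination of these ideas leads to a remainder $r_\pi r_1+r_1^{1+\kappa/2}$. Undersmoothing on a separate fold reduces product terms in single-stage problems (Newey and Robins, 2018; Kennedy, 2023; McClean et al., 2024), as does polynomial matching (Holzmann and Meister, 2024).

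Lower bounds are available for related single-stage problems. Moment matching gives them for nonsmooth scalar functionals (Lepski et al., 1999; Cai and Low, 2011). Barriers at the scale of the sample spacing arise under fixed designs (Armstrong and Kolesár, 2021), and rough random designs also slow estimation (Aronow and Lopatto, 2026; Hou and Li, 2026). These results do not give the rate for a first-stage contrast. That target is a smooth function defined through a nonsmooth transformation of another unknown function, and both test orders carry information about it.

In this paper we show that the first-stage contrast can be estimated at the rate

$$r_0+r_\pi n^{-\beta/D}+\min\Big\{r_1^{1+\kappa/2},\ r_1^{(1+\kappa)(2\gamma+p_0)/(2\gamma+2p_0)}\Big\}. \tag{1}$$

The last two terms are polynomially smaller than $r_1$ whenever $\kappa>0$, even with no propensity model. The last term is polynomially smaller than $r_1^{1+\kappa/2}$ whenever $\gamma\kappa>p_0$. This gain comes from treating the effects of wrong later decisions as outliers. Projection onto a smoothness class was used against adversarial outliers by Zhao and Wan (2024), and we adapt that idea to backward induction. We prove the upper bound for any number of tests, derive the corresponding regret bound, and give lower bounds for two tests. To our knowledge, the minimax exponent in (1) is new.

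## 2 Method

### 2.1 Problem setup

A subject has baseline features $X_0$, test results $X_1,\dots,X_M$ and an outcome $Y$, where $X_j\in[0,1]^{p_j}$ and $p_j\ge1$. A *state* $s$ is an ordered list of distinct tests, and $0$ denotes the empty list. We write $sj$ for $s$ followed by $j$. We write $u\succeq s$ if $u$ begins with $s$, and $u\succ s$ if also $u\ne s$.

The features available at $s$, including $X_0$, form the vector $\mathbf X_s$ of dimension $D_s$. Let $\mathcal S$ be the set of states of length less than $M$. The action set $\mathcal A(s)$ consists of the unused tests and the action $0$ of stopping. Stopping incurs the cost-augmented loss

$$\mathcal E_s=L\{Y,m_s(\mathbf X_s)\}+C_s,$$

where $C_s$ is the cumulative cost. As in the theory of Zhou et al. (2026), the predictors $m_s$ are treated as given.

We observe $n$ independent records, each containing $X_0$, $Y$, the ordered path of tests and their results. Let $I_s$ indicate that the path begins with $s$.

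**Assumption 1 (Sequential MAR).** For every $s\in\mathcal S$ and unused test $j$,

$$\Pr(I_{sj}=1\mid I_s=1,X_0,\dots,X_M,Y)=\pi^*_{j|s}(\mathbf X_s).$$

Multiplying these probabilities along a path shows that, given $\mathbf X_s$, both $I_s$ and $I_{sj}$ are independent of $(X_0,\dots,X_M,Y)$.

### 2.2 Optimal policy and contrast functions

Set $\Delta^*_{0|s}=0$ and define the contrasts backward by

$$\Delta^*_{j|s}(\mathbf X_s)=\mathbb E\Big[\mathcal E_{sj}-\mathcal E_s+\min_{a\in\mathcal A(sj)}\Delta^*_{a|sj}(\mathbf X_{sj})\,\Big|\,\mathbf X_s\Big]. \tag{2}$$

An optimal policy chooses an action with the smallest contrast. The *gap* of action $a$ is $\Gamma_{a|s}=\Delta^*_{a|s}-\min_{a'}\Delta^*_{a'|s}$.

The regret of a policy $\mathbf d=(d_s)$ is its expected cost-augmented loss minus the optimal one. Telescoping (2) along the path chosen by $\mathbf d$ gives

$$\mathfrak R(\mathbf d)=\sum_{s\in\mathcal S}\mathbb E\big[\mathbb I(\mathbf d\text{ visits }s)\,\Gamma_{d_s|s}(\mathbf X_s)\big]. \tag{3}$$

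### 2.3 Estimation strategy

Let $\mathcal H_s$ be the Hölder ball on $[0,1]^{D_s}$ with exponent $\beta_s>0$ and radius $B$. Its members have derivatives up to order $\ell=\lceil\beta_s\rceil-1$ bounded by $B$, and their derivatives of order $\ell$ are $(\beta_s-\ell)$-Hölder with constant $B$.

The procedure uses working propensities $\widehat\pi_{j|s}$ for $s\neq0$. These may be constants or may be fitted by any method on separate data, and we regard them as fixed.

#### 2.3.1 Local interpolation

Fix $(s,j)$, and let $J$ be the dimension of the space of polynomials of degree at most $\ell$ in $D_s$ variables. Choose $J$ interior points of the unit cube at which interpolation is uniquely solvable. By continuity, they have disjoint cubic neighborhoods such that any choice of one point from each has uniformly bounded Lagrange polynomials. Rescaling gives $J$ marked subcubes in every dyadic cube.

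Consider $m$ subjects, of whom those with $I_{sj}=1$ carry a label. A dyadic cube of volume at least $1/m$ is *full* if each marked subcube contains $\mathbf X_s^i$ for some labeled subject $i$. Let $Q(x)$ be the smallest full cube containing $x$. Take the first labeled subject in each of its marked subcubes, interpolate their labels, and evaluate the polynomial at $x$. This defines the *interpolant* $F(x)$. If no full cube contains $x$, set $F(x)=0$ and $Q(x)=[0,1]^{D_s}$.

#### 2.3.2 Estimating the policy and the contrasts

Fix an odd integer $G$ and put

$$r_s=n^{-\beta_s/(2\beta_s+D_s)},\qquad \nu_s=n^{-\beta_s/D_s},\qquad \theta_s=\frac{2\beta_s+D_s}{2\beta_s+2D_s}.$$

Steps 1 and 2 call each other recursively, and **every call uses fresh folds**. The number of folds depends only on $M$ and $G$, so each has size of order $n$.

**Step 1: Pseudo-outcomes.** Write $u=sj$. If $u$ contains all tests, set $\Phi_{j|s}=\mathcal E_u-\mathcal E_s$. Otherwise obtain a rule $\widehat d_u$ from Step 2. Separately, for each unused test $a$, construct $\Phi_{a|u}$ and compute its interpolant $F_{a|u}$ on a whole new fold. For a subject with $I_u=1$, define

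$$\Phi_{j|s}=\mathcal E_u-\mathcal E_s+\sum_{a\in\mathcal A(u)\setminus\{0\}}\mathbb I(\widehat d_u=a)\Big\{F_{a|u}+\frac{I_{ua}}{\widehat\pi_{a|u}}\big(\Phi_{a|u}-F_{a|u}\big)\Big\}. \tag{4}$$

This is a sequentially doubly robust pseudo-outcome with a heavily undersmoothed augmentation term.

**Step 2: Preliminary contrasts and decision rules.** Construct $\Phi_{j|s}$. Split a new fold into $\lceil r_s^{-2}\rceil$ equal groups, and average the interpolants of $\Phi_{j|s}$ over the groups. Let $\widetilde\Delta_{j|s}$ be the pointwise median of $G$ independent repetitions of this entire computation. With $\widetilde\Delta_{0|s}=0$, set

$$\widehat d_s(x)\in\arg\min_{a\in\mathcal A(s)}\widetilde\Delta_{a|s}(x).$$

**Step 3: Projection.** Using Lebesgue norms, define

$$\varrho_s(g)=\inf\big\{\|g_1\|_1^{\theta_s}+\|g_2\|_2:\ g=g_1+g_2\big\}.$$

The final estimator $\widehat\Delta_{j|s}$ minimizes $\varrho_s(g-\widetilde\Delta_{j|s})$ over $g\in\mathcal H_s$, to within $1/n$. It can be chosen measurably from a countable dense subset. This step requires neither the margin exponents nor the propensity error.

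## 3 Theoretical Analysis

We first bound the error of the contrast estimators, then the regret, and finally give lower bounds. All proofs are in the Supplementary Material below.

**Assumption 2 (Positivity).** The true and working propensities lie in $[\underline c,1]$ for some $\underline c>0$.

**Assumption 3 (Regularity).** All losses satisfy $|\mathcal E_s|\le B$. For $s\in\mathcal S$, the density of $\mathbf X_s$ lies in $[1/B,B]$ on the unit cube, and $\Delta^*_{j|s}\in\mathcal H_s$.

**Assumption 4 (Margin).** There are $\kappa_s\ge0$ such that, for all $s\in\mathcal S$, $a\in\mathcal A(s)$ and $t>0$,

$$\Pr\{0<\Gamma_{a|s}(\mathbf X_s)\le t\}\le Bt^{\kappa_s}.$$

Assumption 4 permits ties and is vacuous when $\kappa_s=0$. The densities and propensities need not be smooth.

Let $r_\pi\in[0,1]$ bound every $\|\widehat\pi_{j|s}-\pi^*_{j|s}\|_{L_2(P)}$ with $s\ne0$. The choice $r_\pi=1$ is always valid. We take $G>2+\max_s\kappa_s$ and $n$ sufficiently large. Constants depend only on $M$, $G$, $B$, $\underline c$, the dimensions and the exponents. Sums over states are restricted to $\mathcal S$.

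### 3.1 Asymptotic properties of the stage-wise estimators

The interpolant does not converge pointwise, but it has small bias and its noise averages out.

**Proposition 1 (Interpolation).** Let $F$ be the interpolant from $m\ge2$ subjects of a fixed bounded label with conditional mean $\mu(\mathbf X_s)$ given $\mathbf X_s$ and $I_{sj}=1$. There is a deterministic kernel $K$, not depending on the label, such that $\mathbb EF=K\mu$ and

$$|K(x,z)|\lesssim m\,e^{-cm|x-z|^{D_s}},\qquad \sup_{g\in\mathcal H_s}\|Kg-g\|_\infty\lesssim m^{-\beta_s/D_s}.$$

Moreover, $F$ is bounded by a constant, and $\operatorname{Var}(\int wF)\lesssim\|w\|_2^2/m$ for every $w\in L_2$.

The next result separates the two kinds of inherited error.

**Proposition 2 (Error propagation).** Under Assumptions 1–4,

$$|\widetilde\Delta_{j|s}-\Delta^*_{j|s}|\le U+\sum_{u\succeq sj}(b_u+V_u)$$

for nonnegative functions of $\mathbf x_s$ with the following properties. First, $\Pr\{U(x)>t\}\lesssim(r_s/t)^G$. Second, $b_u$ is deterministic, and

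$$\|b_u\|_\infty\lesssim\nu_u,\qquad \|b_u\|_2\lesssim r_\pi\nu_u,\qquad \mathbb E\|V_u\|_q^q\lesssim r_u^{q+\kappa_u}\quad(q=1,2). \tag{5}$$

Thus $V_u$ behaves like a function of height $r_u$ on a set of volume $r_u^{\kappa_u}$. A sufficiently smooth function cannot have this shape, which is why the projection helps.

**Proposition 3 (Projection).** If $g$ is a difference of two members of $\mathcal H_s$, then $\|g\|_2\lesssim\varrho_s(g)$.

**Theorem 1 (Error of the contrast estimators).** Under Assumptions 1–4, for every $s\in\mathcal S$ and unused test $j$,

$$\mathbb E\|\widehat\Delta_{j|s}-\Delta^*_{j|s}\|_{L_2(P)}\lesssim r_s+\sum_{u\succeq sj}\Big[r_\pi\nu_u+\min\big\{r_u^{1+\kappa_u/2},\ r_u^{(1+\kappa_u)\theta_s}\big\}\Big].$$

At the last stage the sum is empty, so no nuisance term appears. For $M=2$ and $s=0$, the bound is (1).

**Remark 1.** Take two tests with $p_0=p_1=p_2=2$, and let $\beta=1$, $\gamma=4$, $\kappa=1$ and $r_\pi=n^{-1/6}$. The bound of Zhou et al. (2026) is of order $n^{-1/6}$, and $r_1^{1+\kappa/2}=n^{-1/4}$. Theorem 1 gives $n^{-5/18}$, and Theorem 3 below shows that this exponent is optimal.

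With three scalar blocks, $\beta\ge1$ and $\kappa=1$, Theorem 1 gives the oracle rate $r_0$ for every $\gamma$, even with constant working propensities.

### 3.2 From stage-wise learning to the testing policy

For $u\succ s$, define

$$t_{s,u}=\min\big\{\nu_u,\ (r_\pi\nu_u)^{2/(2+\kappa_s)}\big\},\qquad 
\mathcal R_s=r_s^{1+\kappa_s}+\sum_{u\succ s}\big(r_u^{1+\kappa_u}+t_{s,u}^{1+\kappa_s}\big).$$

**Theorem 2 (Regret).** Under Assumptions 1–4, $\mathbb E\,\Gamma_{\widehat d_s|s}(\mathbf X_s)\lesssim\mathcal R_s$ for every $s\in\mathcal S$. Consequently,

$$\mathbb E\,\mathfrak R(\widehat{\mathbf d})\lesssim\sum_s r_s^{1+\kappa_s}+\sum_s\sum_{u\succ s}t_{s,u}^{1+\kappa_s}.$$

Each regression rate is raised to the margin power of its own stage, even when earlier stages have no margin.

**Corollary 1 (Misclassification).** The probability that $\widehat d_s(\mathbf X_s)$ is suboptimal is $O\big(\mathcal R_s^{\kappa_s/(1+\kappa_s)}\big)$.

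If every $r_s\le n^{-\rho}$ and every $\kappa_s=\kappa$, the regret is $O(n^{-\rho(1+\kappa)})$, a rate of the type in Hu et al. (2021). The misclassification probability is then $O(n^{-\rho\kappa})$. The corresponding bounds of Zhou et al. (2026) are $n^{-\rho}$ and $n^{-\rho\kappa/(1+\kappa)}$.

### 3.3 Minimax lower bounds

Take $M=2$, $p_1=p_2=p$ and $D=p_0+p$. Write $\gamma=\beta_0$, $\beta=\beta_1=\beta_2$ and $\kappa=\kappa_1=\kappa_2$. Let $\mathcal M$ be the class of laws satisfying Assumptions 1–4 whose second-stage propensities are within $r_\pi$ of $\widehat\pi\equiv1/2$ in $L_2(P)$. Describing a nuisance only through its distance from a given estimate follows Balakrishnan et al. (2023).

**Theorem 3 (Lower bounds).** Let $\kappa_0,\kappa\in[0,1]$ and $\underline c\le1/3$, and let $B$ be sufficiently large. Under squared error loss, there are fixed costs and predictors for which the following hold. The infima are over all procedures based on the observed records.

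(a) For the first-stage contrast,

$$\inf_{\widehat\Delta}\sup_{\mathcal M}\mathbb E\|\widehat\Delta-\Delta^*_{1|0}\|_{L_2(P)}\gtrsim r_0+e^{-C\sqrt{\log n}}\,r_\pi\nu_1+\frac{\mathbb I(\beta\kappa<p_0\wedge p)}{\log^4n}\min\big\{r_1^{1+\kappa/2},r_1^{(1+\kappa)\theta_0}\big\}.$$

(b) If $\gamma\kappa_0\le p_0$ and $\beta\kappa\le D$, then

$$\inf_{\widehat{\mathbf d}}\sup_{\mathcal M}\mathbb E\,\mathfrak R(\widehat{\mathbf d})\gtrsim r_0^{1+\kappa_0}+r_1^{1+\kappa}+e^{-C\sqrt{\log n}}\,t_{0,1}^{1+\kappa_0}.$$

Both bounds remain true when $\mathcal M$ is restricted to laws with $m_s=\mathbb E(Y\mid\mathbf X_s)$ for all $s$.

**Remark 2.** If $\beta\kappa\ge D/2$, then $r_1^{(1+\kappa)\theta_0}\le n^{-\theta_0/2}\le r_0$. Hence part (a) shows that (1) is the minimax rate up to $n^{o(1)}$, unless $p_0\wedge p\le\beta\kappa<D/2$. That range is empty when $p_0=p$. Under its stated conditions, part (b) matches every term of Theorem 2.

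**Remark 3.** In the first example of Remark 1, take instead $r_\pi=1$ and $\kappa_0=0$. The two single-stage regret rates are $n^{-2/5}$ and $n^{-1/3}$, but the minimax regret is $n^{-1/4+o(1)}$.

## 4 Discussion and Conclusion

An early contrast need not inherit the full error of a later one. What must pass backward is a selection bias at the scale of the sample spacing, together with the part of the later decision errors that a smooth function can imitate. The propensity model affects only the first of these.

The results have limits. We assume bounded losses and known Hölder classes, whereas Zhou et al. (2026) allow a general stable learner. Our constants grow with $M$, and the repeated sample splitting is designed for the proofs and has not been evaluated numerically. The lower bounds concern two tests of equal dimension and margin exponents at most one. They leave subpolynomial gaps, and the range in Remark 2 remains open.

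## Supplementary Material

### S.1 Proofs of the propositions

#### Proof of Proposition 1

Drop the subscript $s$ and write $Z_i=\mathbf X^i_s$, whether or not it is observed. We have $F(x)=\sum_i\lambda_i(x)\Phi_i$, where $\Phi_i$ is the label. The weights depend only on $(Z_i,I^i_{sj})_{i\le m}$ and satisfy $\sum_i|\lambda_i(x)|\le C$. They vanish unless $I^i_{sj}=1$ and $Z_i\in Q(x)$. In particular, $F$ is bounded.

Labeled subjects have subdensity at least $\underline c^M/B$. A dyadic cube of side $t\ge m^{-1/D}$ therefore fails to be full with probability at most $Je^{-cmt^D}$, even conditionally on any one subject. If $Q(x)$ has side greater than $t$, the cube of side $t$ containing $x$ is not full. It follows that

$$\Pr\{z\in Q(x)\mid Z_i=z\}\lesssim e^{-cm|x-z|^D},\qquad \mathbb E\{\operatorname{side}Q(x)\}^\beta\lesssim m^{-\beta/D}. \tag{6}$$

Let $p_Z$ be the density of $Z_i$ and set

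$$K(x,z)=p_Z(z)\sum_i\mathbb E\{\lambda_i(x)\mid Z_i=z\}.$$

Then $\mathbb EF=K\mu$, and (6) gives the kernel bound. The weights reproduce polynomials of degree $\ell$, except on an event of probability $O(e^{-cm})$. Taylor's theorem and (6) give the bias bound.

For the variance, replace subject $i$ by an independent copy and mark the new quantities by primes. Suppose $Z_i\notin Q(x)$ and $Z_i'\notin Q'(x)$. Each of these cubes is then full in both samples, so they coincide and $F(x)=F'(x)$. The Efron–Stein inequality, Minkowski's inequality and (6) yield

$$\operatorname{Var}\Big(\int wF\Big)\lesssim\sum_i\mathbb E\Big(\int|w(x)|\,\mathbb I\{Z_i\in Q(x)\}\,dx\Big)^2\lesssim m\int\Big(\int|w(x)|e^{-cm|x-z|^D/2}dx\Big)^2dz.$$

By Young's convolution inequality, this is $O(\|w\|_2^2/m)$. ∎

#### Proof of Proposition 2

By induction, all pseudo-outcomes and interpolants are bounded by a constant. We use two classes of random functions.

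* $W$ is *diffuse* if $\mathbb E(\int wW)^2\lesssim\|w\|_2^2/n$ for every deterministic $w\in L_2$.
* $H$ is *controlled from $u$* if $|H|\le\sum_{v\succeq u}(b_v+V_v)$, with terms as in (5).

Both classes are closed under finite sums. They are also preserved by the kernels of Proposition 1 and by the map $g\mapsto\mathbb E\{g(\mathbf X_{sj})\mid\mathbf X_s\}$. Indeed, each of these deterministic operators is dominated by a positive operator bounded on $L_1$, $L_2$ and $L_\infty$, by Young's inequality or Assumption 3. Finally, multiplication by a bounded function preserves control. It preserves diffuseness when the multiplier is independent of $W$.

Let $\mu_{j|s}$ be the mean of $\Phi_{j|s}$ given $\mathbf X_s$, $I_{sj}=1$ and the folds used to construct it. We prove the proposition by backward induction, together with the claim

$$\mu_{j|s}-\Delta^*_{j|s}=W+H,\qquad W\text{ diffuse},\quad H\text{ controlled from }sj, \tag{7}$$

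where $W$ and $H$ depend only on those folds. If $sj$ contains all tests, (7) holds with $W=H=0$ by Assumption 1.

*The claim at $(s,j)$ implies the proposition at $(s,j)$.* Let $\bar F$ be one of the $G$ averages in Step 2. Its groups have size $m\asymp nr_s^2$. With the corresponding kernel $K$,

$$\bar F-\Delta^*=\big\{(\bar F-K\mu)+KW+(K\Delta^*-\Delta^*)\big\}+KH.$$

At each $x$, each term in braces has second moment $O(r_s^2)$:

* The first is an average of $\lceil r_s^{-2}\rceil$ conditionally independent, centered, bounded variables.
* For the second, $\|K(x,\cdot)\|_2^2/n\lesssim m/n\asymp r_s^2$.
* The third is $O(m^{-\beta_s/D_s})=O(r_s)$.

Let $U$ be the median of the absolute value of the braces over the $G$ repetitions. If $U(x)>t$, more than half of these independent values exceed $t$. Chebyshev's inequality therefore gives $\Pr\{U(x)>t\}\lesssim(r_s/t)^G$. The error of $\widetilde\Delta_{j|s}$ is at most $U$ plus the sum of the $G$ copies of $|KH|$, which is controlled from $sj$.

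*Both statements at $u=sj\in\mathcal S$ imply the claim at $(s,j)$.* The gap of $\widehat d_u$ is at most twice the largest contrast error. Hence $\Gamma_{\widehat d_u|u}\le2U+2H$, where $U$ has tail $O\{(r_u/t)^G\}$ and $H\ge0$ is controlled from $u$. Consequently,

$$\Gamma_{\widehat d_u|u}\le4H+\sum_a\Gamma_{a|u}\,\mathbb I(\Gamma_{a|u}\le4U).$$

Split the range of the gap into dyadic intervals starting at $r_u$. For $q=1,2$ and any constant $C$, Assumption 4 gives

$$\mathbb E\int\Gamma_{a|u}^q\,\mathbb I(\Gamma_{a|u}\le CU)\lesssim\sum_{l\ge0}(2^lr_u)^{q+\kappa_u}2^{-lG}\lesssim r_u^{q+\kappa_u}. \tag{8}$$

Thus $\Gamma_{\widehat d_u|u}$ is controlled from $u$.

Put $R_a=\pi^*_{a|u}/\widehat\pi_{a|u}$. By (2), (4) and Assumption 1, $\mu_{j|s}-\Delta^*_{j|s}$ is the conditional expectation, given $\mathbf X_s$, of

$$\Gamma_{\widehat d_u|u}+\sum_{a\ne0}\mathbb I(\widehat d_u=a)\big\{(1-R_a)(F_{a|u}-\Delta^*_{a|u})+R_a(\mu_{a|u}-\Delta^*_{a|u})\big\}.$$

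By induction, $\mu_{a|u}-\Delta^*_{a|u}=W_a+H_a$. Since $F_{a|u}$ uses a whole fold,

$$F_{a|u}-\Delta^*_{a|u}=\underbrace{F_{a|u}-K\mu_{a|u}+KW_a}_{\text{diffuse}}+KH_a+(K\Delta^*_{a|u}-\Delta^*_{a|u}).$$

The rule $\widehat d_u$ is independent of all these diffuse terms. The last term, multiplied by $1-R_a$, is bounded by $C\nu_u|\widehat\pi_{a|u}-\pi^*_{a|u}|$, which is an admissible $b_u$. The closure properties now give (7). ∎

#### Proof of Proposition 3

Drop the subscript $s$. Write $g=g_1+g_2$ and $\epsilon=\|g_1\|_1$. The cases $\epsilon=0$ and $\epsilon\ge1$ are immediate. Otherwise partition the unit cube into cubes of side $h\asymp\epsilon^{1/(\beta+D)}$. Taylor's theorem and the equivalence of norms on polynomials give, on each cube $Q$,

$$\sup_Q|g|\le C\Big(h^\beta+h^{-D}\int_Q|g|\Big).$$

Let $E$ be the union of the cubes on which $\sup|g|\le2Ch^\beta$. Writing $g^2=gg_1+gg_2$ gives

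$$\|g\|_{L_2(E)}^2\le2Ch^\beta\epsilon+\|g\|_{L_2(E)}\|g_2\|_2.$$

On every other cube, $\sup_Q|g|\le2Ch^{-D}\int_Q|g|$, so

$$\|g\|_{L_2(Q)}\le2C\big(h^{-D/2}\|g_1\|_{L_1(Q)}+\|g_2\|_{L_2(Q)}\big).$$

Combining the two parts,

$$\|g\|_2\lesssim\|g_2\|_2+(h^\beta\epsilon)^{1/2}+h^{-D/2}\epsilon\lesssim\|g_2\|_2+\epsilon^\theta.$$

Take the infimum over decompositions. ∎

### S.2 Proofs of the upper bounds

#### Proof of Theorem 1

Since $\theta_s<1$, the functional $\varrho_s$ is subadditive. It is also monotone in $|g|$, because a decomposition may be multiplied by any function bounded by one. Proposition 3 and Step 3 give

$$\|\widehat\Delta_{j|s}-\Delta^*_{j|s}\|_2\lesssim\varrho_s(\widehat\Delta_{j|s}-\Delta^*_{j|s})\le2\varrho_s(\widetilde\Delta_{j|s}-\Delta^*_{j|s})+1/n.$$

By Proposition 2,

$$\varrho_s(\widetilde\Delta_{j|s}-\Delta^*_{j|s})\le\|U\|_2+\sum_{u\succeq sj}\Big(\|b_u\|_2+\min\big\{\|V_u\|_2,\|V_u\|_1^{\theta_s}\big\}\Big).$$

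Since $G>2$, we have $\mathbb E\|U\|_2\lesssim r_s$. The result follows from (5), Jensen's inequality and the density bound. ∎

#### Proof of Theorem 2 and Corollary 1

Sum Proposition 2 over $j$. The gap of $\widehat d_s$ is at most a constant times the largest of the resulting terms. Therefore

$$\Gamma_{\widehat d_s|s}\le\sum_a\Gamma_{a|s}\Big\{\mathbb I(\Gamma_{a|s}\le CU)+\sum_{u\succ s}\mathbb I(\Gamma_{a|s}\le Cb_u)\Big\}+C\sum_{u\succ s}V_u.$$

By (8), the terms involving $U$ have expectation $O(r_s^{1+\kappa_s})$. By (5), each $V_u$ contributes $O(r_u^{1+\kappa_u})$.

The term involving $b_u$ has two bounds. It is $O(\nu_u^{1+\kappa_s})$ by the supremum bound in (5) and Assumption 4. Splitting at $\Gamma_{a|s}=t$ shows that it is also

$$O\big\{t^{1+\kappa_s}+(r_\pi\nu_u)^2/t\big\}\qquad\text{for every }t>0.$$

Optimizing $t$ and taking the smaller bound gives $O(t_{s,u}^{1+\kappa_s})$. The regret bound follows from (3).

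Finally, Markov's inequality gives $\Pr(\Gamma_{\widehat d_s|s}>0)\lesssim t^{\kappa_s}+\mathcal R_s/t$. Optimizing $t$ proves the corollary. ∎

### S.3 Proof of Theorem 3

We use two standard testing bounds (Tsybakov, 2009, Chapter 2).

* **Two mixtures.** Suppose two priors give data laws within total variation $1/2$, and the loss function is the same for all laws in each prior. If the two losses of every decision sum to at least $\ell$, the minimax risk is at least $\ell/4$.
* **Assouad's lemma.** Suppose laws are indexed by $\{0,1\}^N$, neighbors are within total variation $1/2$, and the loss dominates a sum of $N$ nonnegative terms. If term $i$ depends on the law only through bit $i$, and its two values always sum to at least $\ell$, the minimax risk is at least $N\ell/4$.

Independent random bumps in the second-stage contrast would make the first-stage contrast rough. In S.3.4 and S.3.5 we avoid this by randomizing only the phase of a fixed pattern, which leaves the first-stage contrast exactly unchanged.

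#### S.3.1 A family of testing problems

Let $Z=(X_0,\xi)\in[0,1]^D$ have a density $q(x_0,x)\in[1/4,2]$ with uniform $X_0$-marginal. Take functions

$$f(z)\in[-1/4,1/4],\qquad \pi(z)\in[1/3,2/3],\qquad \omega(x_0)\in[1/8,7/8].$$

Given $Z$, draw the following independently:

* symmetric variables $\eta,\zeta\in\{-1,0,1\}$ with $\Pr(\eta\ne0)=\omega(X_0)$ and $\Pr(\zeta\ne0)=1/2-f(Z)$;
* a digit $\iota_1$ and the first action, both uniform on $\{0,1,2\}$;
* $A\sim\operatorname{Bernoulli}\{\pi(Z)\}$, which determines whether a second test follows a first.

Put $\iota_2=\iota_1+\zeta\bmod3$. Let $X_j$ equal $\xi$, except that its first coordinate is $\{3(\eta+1)+\iota_j+\xi_1\}/9$. Let $Y=\eta+Y'$, where $Y'\in\{-1,1\}$ has mean $\zeta$ given all preceding variables. Each test costs $1/2$.

Either test reveals $(Z,\eta,\iota_j)$, where $\iota_j$ is independent of $(Z,\eta,\zeta)$. The two tests together reveal $\zeta$. Hence the conditional means are the fixed functions

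$$m_0=0,\qquad m_1=m_2=\eta,\qquad m_{12}=m_{21}=\eta+\zeta.$$

A second test changes the cost-augmented loss by $1/2-\zeta^2$. Also $\mathcal E_j=3/2$ and $\mathbb E(\mathcal E_0\mid X_0)=1+\omega$. Therefore

$$\Delta^*_{2|1}=\Delta^*_{1|2}=f(Z),\qquad \Delta^*_{j|0}(x_0)=\tfrac12-\omega(x_0)+\int(f\wedge0)\,q\,dx. \tag{9}$$

Assumptions 1 and 2, the loss bound and the density bounds all hold. It remains to check smoothness and margins in each construction. Every $f$ below extends periodically in $x_1$ with bounded Hölder norm, so it is also Hölder as a function of $\mathbf X_j$.

An observed record can be generated from $(Z,\eta^2,A,A\zeta^2)$ by a randomization that does not depend on $(q,f,\pi,\omega)$. It therefore suffices to bound distances between the laws of these variables. Unless stated otherwise, $q\equiv1$ and $\pi\equiv1/2$.

#### S.3.2 Functions satisfying the margin condition

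Let $\phi(u)=(1-|u|^2)_+^{k_0}$ with $k_0=\lceil\beta\vee\gamma\rceil+1$. A *bump of scale $h$* is a translate of $\phi(\cdot/h)$. It is supported in a cube of side $2h$.

Consider a box centered in $[0,1]^k$ with half-sides $\rho_i\le1/8$, and define

$$\Lambda(z)=\sum_i\psi\big\{(|z_i-1/2|-\rho_i)_+\big\}.$$

Here $\psi$ is nondecreasing, smooth on $(0,\infty)$, proportional to $t^\beta$ near zero, and constant on $[1/4,\infty)$. We scale it so that $\Lambda\le1/8$.

**Lemma 1.** Let $\kappa\le1$, $0<\delta<1$, $\rho_i\gtrsim\delta^{1/\beta}$ and $\prod_i\rho_i\lesssim\delta^\kappa$. Let $\phi_l$ be bumps of scale $h$ with disjoint supports in the box, and let $|a_l|\lesssim h^\beta$. Suppose that $k\ge2$, or that all $a_l\in\{0,-2\delta\}$. Then

$$g=\delta+\Lambda+\sum_la_l\phi_l$$

has bounded $\beta$-Hölder norm, and $\operatorname{vol}\{|g|\le t\}\lesssim t^\kappa$ for all $t>0$. The same statement holds with $(\gamma,\kappa_0)$ in place of $(\beta,\kappa)$.

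*Proof.* Smoothness follows by scaling and disjointness of the supports.

For $\delta/2\le t\le1$, the set lies in $\{\Lambda\le t\}$, whose volume is $O\{\prod_i(\rho_i+t^{1/\beta})\}$. This product divided by $t^\kappa$ is log-convex in $\log t$ and is bounded at both endpoints. It is therefore bounded throughout.

For $t<\delta/2$, the set lies within the bumps, and on each it confines $\log\phi_l$ to an interval of length $O(t/\delta)$. The volume of $\{\log\phi>y\}$ is proportional to $(1-e^{y/k_0})_+^{k/2}$. This is Lipschitz in $y$ when $k\ge2$. For every $k$ it is Lipschitz on $y\le\log(3/4)$, which suffices when $a_l=-2\delta$. The total volume is thus $O(\delta^\kappa t/\delta)=O(t^\kappa)$. ∎

#### S.3.3 The single-stage terms

In each case below, neighboring laws differ by $O(\delta)$ in a Bernoulli probability on a set of volume $O(h^k)$, where $k=p_0$ or $D$. Their Kullback–Leibler divergence is $O(nh^k\delta^2)$, which is small when the constant $c$ below is small.

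*The term $r_0$.* Take $f\equiv1/4$, $\delta=cr_0$ and $h=\delta^{1/\gamma}/8$. Choose $\omega$ so that $\Delta^*_{j|0}=1/4+\sum_la_l\phi_l$, with $a_l\in\{0,\delta\}$ and of order $h^{-p_0}$ bumps. Assouad's lemma for the $L_1$ loss gives a lower bound of order $\delta$, and the $L_2$ loss is no smaller.

*The term $r_0^{1+\kappa_0}$.* Keep $f$, $\delta$ and $h$. Let $\Delta^*_{j|0}$ be the function of Lemma 1, with $\rho_i=\delta^{\kappa_0/p_0}/8\ge h$ and $a_l\in\{0,-2\delta\}$. The box holds of order $\delta^{\kappa_0}h^{-p_0}$ bumps. Where $\phi_l\ge3/4$, the contrast is either $\delta$ or at most $-\delta/2$. Assouad's lemma and (3) give regret of order at least $\delta^{1+\kappa_0}$.

*The term $r_1^{1+\kappa}$.* Take $\delta=cr_1$ and $h=\delta^{1/\beta}/16$. Let $f$ be the function of Lemma 1 with $\rho_i=\delta^{\kappa/D}/8$. Arrange the bumps in pairs with the same $x_0$-center, and give each pair the coefficients $(0,-2\delta)$ or $(-2\delta,0)$.

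The integral in (9) does not depend on these choices, so a single $\omega$ makes $\Delta^*_{j|0}\equiv-1/4$ for all of them. Stopping at baseline then costs $1/4$, which is at least any second-stage gap. The regret therefore dominates the second-stage regret after the test chosen at $x_0$, where we use test 1 if the policy stops. Assouad's lemma gives the order $\delta^{1+\kappa}$.

#### S.3.4 The term caused by later decisions

Assume $\beta\kappa<p_0\wedge p$. Let $m\asymp\log n$ be a multiple of four with $m\ge4\log n$. For small constants $c_1,c_2$, put

$$h=c_1n^{-1/(2\beta+D)},\qquad \delta=\frac{c_2h^\beta}{m^2},\qquad H=\max\big\{\delta^{\kappa/p_0},\delta^{(1+\kappa)/(\gamma+p_0)}\big\},\qquad v=\frac{\delta^\kappa}{H^{p_0}}.$$

Use the box with half-sides $H/8$ in $x_0$ and $v^{1/p}/8$ in $x$. Both exceed $h$ by a power of $n$, because $H\ge\delta^{\kappa/p_0}$ and $v\ge\delta^\kappa$.

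*Construction.* A *column* is a row of $m$ adjacent cubes of side $2h$ in $x$-space. Choose a bounded number of translates of the grid of side $2h$ in $x_0$-space, such that every $x_0$ is within $h/2$ of a cube center in at least one translate.

Pack the $x$-part of the box with disjoint columns of total volume of order $v$. Give each column a sign and a translate, using every combination equally often. A *block* is the product of a column with a cube of its grid that lies in the $x_0$-part of the box.

Each block carries $m$ bumps. With *offset* $o\in\{0,1\}$, their coefficients are

$$a_l=h^\beta\cos\frac{2\pi(l+T)+\pi o}{m},\qquad l=1,\dots,m,$$

where the phases $T$ are independent across blocks and uniform on $\{1,\dots,m\}$. Under hypothesis $\sigma\in\{0,1\}$, positive columns use offset $\sigma$ and negative columns use offset $1-\sigma$. Let $f$ be the resulting function of Lemma 1.

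*Separation.* Let $g_o(x_0)$ be the integral of $f\wedge0$ over the columns of one sign when they use offset $o$. It depends on neither the sign nor the phases, since a phase only permutes the coefficients in a block.

Summing the negative cosines gives $-\cot(\pi/m)$ for $o=0$ and $-1/\sin(\pi/m)$ for $o=1$. The difference is $\tan\{\pi/(2m)\}\ge1/m$. Adding $\delta$ changes a negative part by at most $\delta$. There are of order $v/(mh^p)$ columns, so on the central half of the $x_0$-box,

$$g_0-g_1\gtrsim\frac vm\Big(\frac{c\,h^\beta}{m}-Cm\delta\Big)\gtrsim v\delta,$$

provided $c_2$ is small.

Let $\phi_0$ be the centered bump of scale $H/16$ in $x_0$. Define $w=c_3v\delta\,\phi_0/(g_0-g_1)$ on its support and $w=0$ elsewhere, with $c_3$ small enough that $|w|\le1/2$. Set $q=1\pm w(x_0)$ over the columns according to their sign, and $q=1$ elsewhere. Take $\omega=1/4+g_0+g_1$. Neither $q$ nor $\omega$ depends on $\sigma$ or the phases, and (9) gives

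$$\Delta^*_{j|0}=\tfrac14+(-1)^\sigma c_3v\delta\,\phi_0.$$

This function is bounded away from zero. It is $\gamma$-Hölder because $v\delta=\delta^{1+\kappa}H^{-p_0}\le H^\gamma$. All the laws therefore belong to $\mathcal M$. The $L_2$ distance between the two targets is of order

$$v\delta H^{p_0/2}=\min\big\{\delta^{1+\kappa/2},\delta^{(1+\kappa)\theta_0}\big\}. \tag{10}$$

*Indistinguishability.* A product of fewer than $m$ coefficients from a block, with repetitions allowed, is a trigonometric polynomial of degree less than $m$ in $(2T+o)\pi/m$. Its mean is its constant term, so it does not depend on $o$.

Condition on all $(Z_i,\eta_i^2,A_i)$, whose law is common to both hypotheses. Within a block, the likelihood ratio relative to $f\equiv\delta$ is

$$\prod_{i:A_i=1}\big[1+\{f(Z_i)-\delta\}\varepsilon_i\big],$$

where under the reference law the $\varepsilon_i$ are independent and centered, with variance at most five.

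Expand this product over subsets of records. The terms are orthogonal, and subsets of size less than $m$ cancel between the two mixtures. A block has probability $O(mh^D)$. Hence the expected squared $L_2$ distance between the two mixed likelihood ratios is at most

$$4\sum_{k\ge m}\frac{(Cnmh^{D+2\beta})^k}{k!}\le8\cdot2^{-m},$$

provided $c_1$ is small. The blocks are conditionally independent, and there are at most $n$ of them. The total variation distance is therefore $O(n2^{-m/2})=o(1)$.

Since $\delta\asymp r_1/\log^2n$ and both exponents in (10) are at most two, this proves the third term of part (a).

#### S.3.5 The terms caused by selection

This construction is in the spirit of the rough-design lower bounds cited in Section 1. The observed likelihood is a polynomial in a hidden density pattern, while the target involves its reciprocal.

*Construction.* Let $k$ be the smallest odd integer with $k\ge\sqrt{\log n}$. Let $1/h$ be the smallest multiple of $2^{p_0}$ for which $nh^D\le e^{-2k}$.

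Partition $x$-space into cubes of side $h$. Over each, partition $x_0$-space by the grid of side $h$ translated by an element of $\{0,h/2\}^{p_0}$, using all translates equally often. This gives $O(h^{-D})$ cells, some cut by the boundary.

Choose a smooth $\chi$ supported on $[0,1]$ with $\chi(t)+\chi(t+1/2)=1$ on $[0,1/2]$. Give each cell an independent phase $T$, uniform on $[0,2\pi]$. In its local coordinates $u\in[0,1]^D$, put

$$\tau=4\pi u_D+T,\qquad y=1+\tfrac12\cos\tau,\qquad \chi_*(u)=\prod_i\chi(u_i).$$

For a fixed function $w(x_0)$ with $|w|\le1/8$, and for $\sigma=\pm1$, define

$$q=y+w\cos\tau,\qquad \pi(z)=\frac{y}{2q},\qquad f=-\frac18+\sigma a\chi_*\frac{\cos k\tau}{y},\qquad a=h^\beta k^{-\lceil\beta\rceil}.$$

Then $X_0$ is uniform, $\pi(z)\in[1/3,2/3]$ and $|\pi(z)-1/2|\le2|w|$. The function $f$ has bounded Hölder norm and is at most $-1/16$.

*Separation.* The weight $\chi$ integrates a function of period $1/2$ to half its mean. The translated $x_0$-factors of $\chi_*$ sum to one. Also $\cos\tau=2(y-1)$, and the Poisson kernel expansion gives

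$$\frac1{2\pi}\int_0^{2\pi}\frac{\cos k\tau}{1+\frac12\cos\tau}\,d\tau=\frac2{\sqrt3}(\sqrt3-2)^k.$$

Substituting in (9), we obtain for every choice of phases

$$\Delta^*_{j|0}=\tfrac38-\omega+\sigma\alpha w,\qquad \alpha=\frac{4a\,2^{-D}}{\sqrt3}(2-\sqrt3)^k\gtrsim e^{-C\sqrt{\log n}}\,\nu_1. \tag{11}$$

*Indistinguishability.* We have $q\,\pi(z)=y/2$ and $q\{1-\pi(z)\}=y/2+w\cos\tau$. The density of one record is therefore a trigonometric polynomial of degree at most one in $T$, plus $\sigma$ times a multiple of $\cos k\tau$.

Consider a product of at most $k$ such densities from one cell. Each term that is odd in $\sigma$ contains an odd number of factors $\cos k\tau$, whose product has only odd multiples of $k$ as frequencies. The remaining factors have total degree at most $k-1$. Such a term has mean zero in $T$.

The two mixture densities thus coincide unless some cell contains more than $k$ records. That event has probability at most

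$$Ch^{-D}(nh^D)^{k+1}\le Cne^{-2k^2}=o(1).$$

*Conclusion for (a).* Take $\omega\equiv1/4$ and $w\equiv r_\pi/8$. The laws belong to $\mathcal M$, and by (11) the targets differ by $\alpha r_\pi/4$.

*Conclusion for (b).* We may assume $r_\pi>0$. Set

$$\delta=c\min\big\{\alpha,(r_\pi\alpha)^{2/(2+\kappa_0)}\big\}.$$

Use Lemma 1 in $x_0$ with half-sides $\delta^{\kappa_0/p_0}/8$ and a single bump $\phi_0$ of that scale. Its conditions hold because $\gamma\kappa_0\le p_0$. Take

$$w=\delta\phi_0/\alpha,\qquad \omega=\tfrac38-\delta-\Lambda+\delta\phi_0.$$

For small $c$, we have $|w|\le1/8$ and $2\|w\|_2\le r_\pi$. By (11), the two first-stage contrasts are $\delta+\Lambda$ and $\delta+\Lambda-2\delta\phi_0$, so all the laws belong to $\mathcal M$.

On $\{\phi_0\ge3/4\}$, a set of volume of order $\delta^{\kappa_0}$, every first action has gap at least $\delta/2$ under one of the hypotheses. The two-mixture bound, applied to the first-stage term of (3), gives regret of order at least

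$$\delta^{1+\kappa_0}\gtrsim e^{-C\sqrt{\log n}}\,t_{0,1}^{1+\kappa_0}.$$

Taking the largest of the separate lower bounds proves both parts. ∎
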